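\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}
\begin{center}
{\LARGE Parallel dynamics of fully connected $Q$-Ising neural networks:
retrieval at all times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We study the zero-temperature parallel dynamics of fully connected $Q$-Ising
networks at extensive loading, without assuming that the local field becomes
stationary. The thermodynamic limit is taken first. For every finite $Q$ we
show that a finite set of explicit inequalities confines the order parameters
at all times, provided the initial state is close enough to a pattern. For
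$Q=2$ and a start at the pattern, the replica-symmetric overlap is a strict
lower bound for the overlap at all times. Moreover, an initial overlap of at
least $0.8$ leads to an overlap above $0.967$ at every later time, for all
loadings up to a value strictly larger than the replica-symmetric capacity
$0.1379\ldots$ For no finite $Q$ does the dynamics approach a non-zero
replica-symmetric stationary state. Finally, for uniform equidistant patterns,
gain $b=1/2$ and $Q\to\infty$, we find the sharp threshold
$\alpha\simeq0.327/Q^2$ below which a network started at a pattern stays
within a distance of the order of the level spacing. This last result holds
uniformly in time in the finite network.
\end{abstract}

\section{Introduction}

In the thermodynamic limit the parallel dynamics of a fully connected neural
network can be followed for any fixed number of time steps. For $Q=2$ this
goes back to Gardner, Derrida and Mottishaw \cite{GDM}. For $Q$-Ising networks
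Boll\'e, Jongen and Shim \cite{BJS} proposed a recursive scheme for the
distribution of the local field and evaluated three steps of it. Assuming that
the field becomes stationary, they recovered the replica-symmetric (RS)
equations of \cite{AGS,BRS}. It was later found \cite{BBV} that this scheme
omits responses to earlier times, which affect the overlap from the fourth
step on. Complete recursions of this type have since been proved for large
classes of iterations, for a fixed or slowly growing number of steps (see,
e.g., \cite{CMW,WZF,Han,Ree,RTA}).

Much less is known about long times, because every step brings in new
correlation and response parameters. Approximate closures \cite{AM,Ok} and
simulations \cite{Ko} point to retrieval up to, or somewhat beyond, the RS
capacity $\alpha_c=0.1379\ldots$ of the $Q=2$ model. The rigorous dynamical
results of Koml\'os and Paturi \cite{KP} require a small loading. The bounds
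$0.056$, $0.071$, $0.08$ and $0.113$ of \cite{Ne,Lo,Ta,FST} concern energy
barriers and the existence of fixed points. The same is true of the values
near $0.130$ and $0.138$ obtained by random duality \cite{St}. The free energy
is now known exactly \cite{ABC}, and its numerical evaluation gives a capacity
of $0.1382$ \cite{AF}. These static results do not say where the parallel
dynamics goes.

In this paper we control the complete recursion at all times. All retarded
self-interactions are non-negative, so a neuron is a monotone function of the
history of its Gaussian noise. The Gaussian isoperimetric inequality
\cite{Bo,ST} then shows that this memory, however long, cannot raise the
probability of crossing a threshold above an explicit one-step value. The
stationarity assumption of \cite{BJS} can thus be dropped, at the price of
replacing equations by inequalities.

For arbitrary finite $Q$ this gives an explicit criterion for retrieval at all
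times from initial states near a pattern (Theorem~\ref{th:Q}). For $Q=2$ the
criterion reduces to the RS equations, and we show that the dynamics does
strictly better than they predict. In particular it retrieves beyond
$\alpha_c$ (Theorem~\ref{th:2}). To our knowledge retrieval by this dynamics
had not been proved even up to $\alpha_c$. In both theorems $N\to\infty$ is
taken before $t\to\infty$, as in \cite{BJS}. For large $Q$, uniform patterns
and $b=1/2$ we also treat the opposite order of limits, and obtain Rieger's
$Q^{-2}$ law \cite{Ri} as a sharp dynamical threshold
(Theorem~\ref{th:large}).

Section~\ref{sec:mod} fixes the notation. In Section~\ref{sec:scheme} we
justify the recursive scheme and prove the positivity of its memory kernel.
Section~\ref{sec:ineq} contains the bounds for all time steps, and
Section~\ref{sec:fix} compares the dynamics with the RS fixed-point equations.
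Examples for $Q=2$ and $Q=3$ are given in Section~\ref{sec:num} and some open
questions in Section~\ref{sec:con}.

\section{The model}\label{sec:mod}

Each of $N$ neurons takes values in
${\cal S}=\{-1=s_1<\dots<s_Q=1\}$. The entries $\xi_i^\mu\in{\cal S}$ of the
$p$ patterns are i.i.d.\ with mean zero and variance $A>0$, and
$p/N\to\alpha>0$. The couplings and the dynamics are
\begin{gather}
J_{ij}=\frac1{NA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0,\\
h_i(t)=\sum_jJ_{ij}\sigma_j(t),\qquad\sigma_i(t+1)=g_b(h_i(t)).
\end{gather}
The gain function $g_b$, $b>0$, is the step function that jumps from $s_k$ to
$s_{k+1}$ at $\theta_k=b(s_k+s_{k+1})$. At a threshold either value may be
used. We put $\Delta_k=s_{k+1}-s_k$ and $\xi_i=\xi_i^1$.

The pairs $(\xi_i,\sigma_i(0))$ are i.i.d.\ copies of a pair
$(\xi,\sigma(0))$, independent of the other patterns, with
$\E\xi\sigma(0)=Am_0>0$ and $\E\sigma(0)^2=a_0$. The main overlap, the
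activity and the Hamming distance are
\[
m_N(t)=\frac1{NA}\sum_i\xi_i\sigma_i(t),\quad
a_N(t)=\frac1N\sum_i\sigma_i(t)^2,\quad
d_N(t)=\frac1N\sum_i(\sigma_i(t)-\xi_i)^2.
\]
We write $\varphi$ and $\Phi$ for the standard normal density and distribution
function, and $x^\pm=\max(\pm x,0)$. The symbol $\|\cdot\|$ denotes the $L^2$
norm of a random variable or the root mean square of a vector in
$\mathbb R^N$, and $|\cdot|$ denotes the Euclidean norm.

\section{General dynamical scheme}\label{sec:scheme}

The limit is described by a single neuron driven by a centered Gaussian
process $\psi(t)$, independent of $(\xi,\sigma(0))$. Let $\Pi$ be the
orthogonal projection in $L^2$ onto the closed span of the $\psi(t)$. The
scheme reads
\begin{gather}
\E\psi(t)\psi(s)=\alpha\,\E\sigma(t)\sigma(s),\qquad
m(t)=\E\xi\sigma(t)/A,\qquad a(t)=\E\sigma(t)^2,\label{eq:s1}\\
\Pi\sigma(t)=\sum_{s<t}R(t,s)\psi(s),\qquad
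\zeta(t)=\psi(t)+\Pi\sigma(t),\label{eq:s2}\\
h(t)=\xi m(t)+\zeta(t)+\alpha\sum_{s<t}R(t,s)\sigma(s),\qquad
\sigma(t+1)=g_b(h(t)).\label{eq:s3}
\end{gather}
Here (\ref{eq:s2}) defines $R$. For $Q=2$ these are the equations of
\cite{BBV}, written in terms of projections.

Let ${\cal F}_t$ be generated by $\xi,\sigma(0),\psi(0),\dots,\psi(t-1)$, so
that $\sigma(0),\dots,\sigma(t)$ are ${\cal F}_t$-measurable. Suppose they are
linearly independent. Then $\psi(0),\dots,\psi(t)$ are linearly independent
too, and given ${\cal F}_t$ the field $h(t)$ is a non-degenerate Gaussian.
Hence $h(t)$ has no atoms, and $\sigma(t+1)$ is not ${\cal F}_t$-measurable.
By induction the scheme is well defined and all its covariance matrices are
non-singular. This remains true if $g_b$ is replaced by any bounded,
non-decreasing, non-constant function.

\begin{proposition}\label{pr:lim}
For every fixed $t$, the empirical law of the vectors
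$(\xi_i,\sigma_i(s),h_i(s))_{s\le t}$ converges weakly, in probability, to the
law of $(\xi,\sigma(s),h(s))_{s\le t}$. In particular $m_N(t)\to m(t)$ and
$a_N(t)\to a(t)$. Furthermore $R(t,s)\ge0$ for all $s<t$.
\end{proposition}

The convergence follows by the standard reduction to approximate message
passing \cite{CMW}. We use the following case of the universality theorem of
Wang, Zhong and Fan \cite[Sec.~2.3]{WZF}. Let $W$ be an $N\times n$ matrix
with $n/N\to\alpha$, where the $\sqrt NW_{i\mu}$ are i.i.d.\ with a fixed
bounded law of mean zero and variance one. Let the rows of $(u_0,f)$ be
i.i.d.\ copies of a finitely valued vector $(U_0,F)$ with $\E U_0^2>0$,
independent of $W$. For Lipschitz functions $U_{t+1},V_t$, applied row by row,
put
\begin{align*}
z_t&=W^Tu_t-\sum_{s<t}b_{ts}v_s,& v_t&=V_t(z_0,\dots,z_t),\\
y_t&=Wv_t-\sum_{s\le t}a_{ts}u_s,& u_{t+1}&=U_{t+1}(y_0,\dots,y_t,f).
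\end{align*}
Evaluate $V_t$ and $U_t$ on centered Gaussian processes $Z$ and $Y$, with $Y$
independent of $(U_0,F)$, defined recursively by $\E Z_tZ_s=\E U_tU_s$ and
$\E Y_tY_s=\alpha\E V_tV_s$. Suppose that these covariances are non-singular,
that $b_{ts}=\E\,\partial_sU_t$ and that $a_{ts}=\alpha\E\,\partial_sV_t$.
Then the empirical law of the rows of $(u_0,f,y_0,\dots,y_t)$ converges almost
surely, in the quadratic Wasserstein distance, to the law of
$(U_0,F,Y_0,\dots,Y_t)$.

\begin{proof}[Proof of Proposition~\ref{pr:lim}]
Let $g^\epsilon$ be smooth, non-decreasing and equal to $g_b$ outside the
$\epsilon$-neighbourhood of the thresholds. Consider first the scheme with
gain $g^\epsilon$. Regard $\sigma(t)$ as a function of
$\xi,\sigma(0),\zeta(0),\dots,\zeta(t-1)$ and put
$G(t,s)=\E\,\partial\sigma(t)/\partial\zeta(s)$. Gaussian integration by parts
gives $\Pi\sigma(t)=\sum_{s<t}G(t,s)\zeta(s)$. Since $\zeta=(1+R)\psi$, this
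means
\begin{equation}\label{eq:RG}
R=G(1+R).
\end{equation}
If the rows of $R$ before time $t$ are non-negative, then $\sigma(t)$ is
non-decreasing in every $\zeta(s)$. So $G(t,\cdot)\ge0$, and
$R(t,\cdot)\ge0$ by (\ref{eq:RG}).

Now take $W_{i\mu}=\xi_i^\mu/\sqrt{NA}$, $\mu\ge2$, and $f=(\xi_i,\sigma_i(0))_i$.
Apply the quoted theorem with $u_0=(\sigma_i(0))_i$ and
\[
v_t=z_t+\sum_{s<t}R(t,s)z_s,\qquad
u_{t+1}=g^\epsilon\Big(\xi m(t)+y_t+\alpha\sum_{s<t}R(t,s)u_s\Big).
\]
By induction $b=G$, $a=\alpha(1+R)$, and $Y$ has the law of $\zeta$. By
(\ref{eq:RG}) we have $v_t=W^Tu_t$. The argument of $g^\epsilon$ is therefore
\[
h_N^\epsilon(t)=\xi m(t)+WW^Tu_t-\alpha u_t .
\]
The matrix $J$ equals $\xi\xi^T/(NA)+WW^T$ minus a diagonal matrix whose
entries tend uniformly to $\alpha$, and its norm is bounded with probability
tending to one. Hence $\|h_N^\epsilon(t)-Ju_t\|\to0$.

Next let $\epsilon\to0$. Build all the processes $\psi$ from one i.i.d.\
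Gaussian sequence by Cholesky factorization. The limiting covariances are
non-singular and $h(t)$ has no atoms. By induction on $t$, the covariances,
the kernel $R$ and the variables $h(t),\sigma(t)$ of the smoothed scheme
converge to those of (\ref{eq:s1})--(\ref{eq:s3}), the latter in $L^2$. In
particular $R\ge0$.

Finally, let $\epsilon<\delta$. The true state $\sigma_i(t+1)$ equals
$(u_{t+1})_i$ unless $h^\epsilon_{N,i}(t)$ is within $\delta$ of a threshold
or differs from $h_i(t)$ by at least $\delta$. Let $N\to\infty$, then
$\epsilon\to0$, then $\delta\to0$. By induction on $t$, the norms of the
differences between the true and the smoothed states and fields tend to zero.
\end{proof}

By (\ref{eq:s1}) the map $\sqrt\alpha\,\sigma(t)\mapsto\psi(t)$ extends to a
linear isometry. We shall use this in the form
\begin{equation}\label{eq:iso}
\begin{split}
\|\Pi\sigma(t)\|&=\sqrt\alpha\,\Big\|\sum_{s<t}R(t,s)\sigma(s)\Big\|,\\
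\Gamma(t)\equiv\|\zeta(t)\|&=\sqrt\alpha\,
\Big\|\sigma(t)+\sum_{s<t}R(t,s)\sigma(s)\Big\|.
\end{split}
\end{equation}

\section{Evolution inequalities for all time steps}\label{sec:ineq}

\subsection{A single threshold}

The Gaussian isoperimetric inequality \cite{Bo,ST} states the following. If a
Borel set in $\mathbb R^n$ has standard Gaussian measure $\Phi(x)$, then the
points at distance less than $r>0$ from it have measure at least $\Phi(x+r)$.
It yields a bound that depends neither on the number of steps nor on the
correlations of the noise.

\begin{lemma}\label{le:iso}
Let $Z_0,\dots,Z_t$ be jointly Gaussian and centered, with variances in
$(0,1]$, and independent of $\tau_0\in\{\pm1\}$. Let $y>0$ and $K_{su}\ge0$.
Let $\tau_1,\dots,\tau_{t+1}\in\{\pm1\}$ be random variables such that
\[
\tau_{s+1}=1\quad\text{whenever}\quad y+Z_s+\sum_{u<s}K_{su}\tau_u>0 .
\]
Suppose that $\tau_0=1$ almost surely, or that for some $c\in[0,y)$ we have
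$\E\tau_0\ge\tanh(cy)$ and $K_{s0}\le c$ for all $s$. Then
$\Prob(\tau_{t+1}=-1)\le\Phi(-y)$.
\end{lemma}

\begin{proof}
Write $Z_s=v_s\cdot z$, with $z$ a standard Gaussian vector and $|v_s|\le1$.
For $j\in\{-1,0,1\}$ define a reference process without signal,
\[
\tau_0^j=j,\qquad
\tau^j_{s+1}(z)=\sign\Big(v_s\cdot z+\sum_{u<s}K_{su}\tau_u^j(z)\Big),
\]
and let $E_j=\{z:\tau^j_{t+1}(z)=1\}$. Ties have measure zero, so
$\tau_s^{-j}(-z)=-\tau_s^j(z)$ almost everywhere. Also
$E_{-1}\subset E_0\subset E_1$, because $K\ge0$. Hence $E_0$ has measure
$1/2$, and $E_{\pm1}$ has measure $\Phi(\pm x)$ for some $x\in[0,\infty]$.

Suppose that $\tau_0=j$ and $|z-z'|<y$ for some $z'\in E_j$. Then
$y+v_s\cdot z>v_s\cdot z'$ for every $s$. Induction on $s$ gives
$\tau_s\ge\tau_s^j(z')$, and so $\tau_{t+1}=1$. By isoperimetry,
\[
\Prob(\tau_{t+1}=-1\mid\tau_0=\pm1)\le\Phi(-y\mp x).
\]
This settles the case $\tau_0=1$.

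In the second case, suppose that $\tau_0=-1$ and $|z-z'|<y-c$ for some
$z'\in E_0$. The same induction gives $\tau_s\ge\tau_s^0(z')$ for $s\ge1$.
Thus also $\Prob(\tau_{t+1}=-1\mid\tau_0=-1)\le\Phi(-y+c)$. With
$\pi_\pm=\Prob(\tau_0=\pm1)$ and $r=\min(x,c)$ we obtain
\[
\Prob(\tau_{t+1}=-1)\le\pi_+\Phi(-y-r)+\pi_-\Phi(-y+r).
\]
The right-hand side is non-increasing in $r\in[0,c]$, because
$\pi_-/\pi_+\le e^{-2cy}\le\varphi(y+r)/\varphi(y-r)$. At $r=0$ it equals
$\Phi(-y)$.
\end{proof}

We also need an elementary bound. If $Z$ is standard normal and $E$ is an
event, then
\begin{equation}\label{eq:lev}
|\E Z1_E|\le\varphi(y)\qquad\text{if $y=0$, or if $y>0$ and }
\Prob(E)\le\Phi(-y).
\end{equation}
Indeed $\pm Z1_E\le(\pm Z-y)^++y1_E$, and $\E(Z-y)^+=\varphi(y)-y\Phi(-y)$.

\subsection{Arbitrary $Q$}

For $x\in{\cal S}$ and $1\le k<Q$ put
\[
(\nu_k(x),\omega_k(x))=\begin{cases}
\big(+1,\ (1-s_{k+1})/2\big)&\text{if }x\ge s_{k+1},\\
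\big(-1,\ (1+s_k)/2\big)&\text{if }x\le s_k.\end{cases}
\]
Let $E_k(t)$ be the event $\nu_k(\sigma(t))\ne\nu_k(\xi)$ that the neuron is
on the wrong side of the $k$-th step. Given trial values $0<m_-\le m_+$ and
$\bar a,B>0$, define
\begin{gather}
\Gamma=\sqrt{\alpha\bar a}+B,\qquad
\lambda=\sqrt{\frac\alpha A}\,\frac B{m_-},\\
y_k(x)=\frac1\Gamma\Big[\min_{m_-\le m\le m_+}\nu_k(x)(xm-\theta_k)
-\lambda\,\omega_k(x)\Big].
\end{gather}
Put $e_k(x)=\Phi(-y_k(x))$ if $y_k(x)>0$, and $e_k(x)=1$ otherwise. Below,
$\nu_k$, $y_k$ and $e_k$ without argument are evaluated at $\xi$.

\begin{theorem}\label{th:Q}
Suppose that
\begin{gather}
\E\sum_k\Delta_k\,\varphi(y_k^+)\le B,\qquad
A+\E\sum_k\big(\nu_k(s_{k+1}^2-s_k^2)\big)^-e_k\le\bar a,\label{eq:c1}\\
1-\frac1A\E\sum_k\Delta_k(\nu_k\xi)^+e_k\ge m_-,\qquad
1+\frac1A\E\sum_k\Delta_k(\nu_k\xi)^-e_k\le m_+.\label{eq:c2}
\end{gather}
Suppose also that $m_-\le m_0\le m_+$ and $a_0\le\bar a$, and that for each
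$k$ and each pattern value $x$ with $y_k(x)>0$ the initial error
$\Prob(E_k(0)\mid\xi=x)$ is either zero, or at most
$(1+e^{2cy_k(x)})^{-1}$ with $c=\lambda/\Gamma<y_k(x)$. Then for all $t\ge1$
\[
m_-\le m(t)\le m_+,\quad a(t)\le\bar a,\quad\Gamma(t)\le\Gamma,\quad
\Prob(E_k(t)\mid\xi)\le e_k .
\]
The conditions on the initial state hold automatically if $\sigma(0)=\xi$.
\end{theorem}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:ind}
m_-\le m(s)\le m_+,\qquad a(s)\le\bar a,\qquad\|\Pi\sigma(s)\|\le B .
\end{equation}
This holds at $s=0$, where $\Pi\sigma(0)=0$. Assume it for all $s\le t$. Then
$\Gamma(s)\le\Gamma$ by (\ref{eq:s2}). Test the first identity in
(\ref{eq:iso}) against the unit vector $\xi/\sqrt A$. Since $R\ge0$, this
gives $B\ge\sqrt{\alpha A}\,m_-\sum_uR(s,u)$, that is,
\[
\alpha\sum_{u<s}R(s,u)\le\lambda\qquad(s\le t).
\]

Condition on $\xi=x$ and fix $k$ with $y_k(x)>0$. Write $\nu=\nu_k(x)$,
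$\omega=\omega_k(x)$ and $\tau_u=\nu\,\nu_k(\sigma(u))$. Checking the two
values of $\tau_u$ shows that $\nu\sigma(u)\ge-\omega+(1-\omega)\tau_u$.
Inserting this in (\ref{eq:s3}) we find
\[
\frac{\nu(h(s)-\theta_k)}\Gamma\ge y_k(x)+\frac{\nu\zeta(s)}\Gamma
+\sum_{u<s}K_{su}\tau_u,\qquad
K_{su}=\frac{\alpha(1-\omega)R(s,u)}\Gamma\in[0,c].
\]
If the left-hand side is positive, then $\tau_{s+1}=1$. Lemma~\ref{le:iso}
therefore gives $\Prob(E_k(t+1)\mid\xi=x)\le e_k(x)$. For $y_k(x)\le0$ this
bound is trivial.

Next we use the telescoping sums
\begin{align*}
\sigma(t+1)-\xi&=-\sum_k\Delta_k\nu_k1_{E_k(t+1)},\\
\sigma(t+1)^2-\xi^2&=-\sum_k(s_{k+1}^2-s_k^2)\nu_k1_{E_k(t+1)} .
\end{align*}
With (\ref{eq:c1}) and (\ref{eq:c2}) they give the bounds on $m(t+1)$ and
$a(t+1)$. Finally, let $Z$ be a unit vector in the range of $\Pi$. It is
standard normal and independent of $\xi$. Applying (\ref{eq:lev})
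conditionally on $\xi$ yields
\[
\E Z\sigma(t+1)=\E Z(\sigma(t+1)-\xi)\le\E\sum_k\Delta_k\varphi(y_k^+)\le B .
\]
Hence $\|\Pi\sigma(t+1)\|\le B$, which completes (\ref{eq:ind}).
\end{proof}

\section{Fixed-point equations}\label{sec:fix}

\subsection{The replica-symmetric state is not approached}

Put $Z(t)=\psi(t)/\|\psi(t)\|$. In the stationary state of \cite{BJS} the
Gaussian part of the field is $\psi/(1-\chi)$, where $\chi$ is the
susceptibility. A Maxwell construction then gives
$\sigma=g_{\tilde b}(\xi m+\sqrt{\alpha AD}\,Z)$, with a shifted gain
$\tilde b$ and residual variance $D$, and the RS equations follow. We show
that no state of this form with $D>0$ is ever approached. The mechanism is the
de Almeida--Thouless instability \cite{AT}, and the argument is modelled on
Bolthausen's overlap recursion \cite{Bt}.

\begin{proposition}\label{pr:no}
For each $x\in{\cal S}$ let $f(x,\cdot)$ be a non-decreasing step function
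with finitely many jumps, and let it be non-constant for some value taken by
$\xi$. There is $c_f>0$, depending only on $f$ and the law of $\xi$, such that
\[
\|\sigma(t)-f(\xi,Z(t))\|\ge c_f
\]
for all $t$, all $\alpha$ and $b$, and all initial distributions.
\end{proposition}

\begin{proof}
For $q\in[0,1]$ let $\Psi(q)^2=\E f(\xi,Z_1)f(\xi,Z_2)$, where $Z_1,Z_2$ are
standard normal with correlation $q^2$ and independent of $\xi$. By the
Hermite expansion $\Psi$ is non-decreasing, and $\Psi(1)=\|f\|$. The
probability that $Z_1$ and $Z_2$ lie on opposite sides of a given jump is of
order $\sqrt{1-q}$ as $q\to1$. Hence $\|f\|^2-\Psi(q)^2\ge c\sqrt{1-q}$ near
$q=1$, for some $c>0$. We can therefore fix $q\in(0,1)$ with
$\Psi(q)<q\|f\|$.

Let $q_s$ be the norm of the projection of $Z(t)$ on the span of
$\psi(0),\dots,\psi(s)$. Then $q_{-1}=0$ and $q_t=1$. Let $s$ be the first
index with $q_s>q$. By the isometry, the projection of $\sigma(t)$ on the span
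of $\sigma(0),\dots,\sigma(s)$ has norm $q_s\|\sigma(t)\|$. That span consists
of ${\cal F}_s$-measurable variables. Moreover
$\E[f(\xi,Z(t))\mid{\cal F}_s]$ has norm $\Psi(q_{s-1})$. With
$\epsilon=\|\sigma(t)-f(\xi,Z(t))\|$ we conclude that
\[
q(\|f\|-\epsilon)\le q_s\|\sigma(t)\|\le\|\E[\sigma(t)\mid{\cal F}_s]\|
\le\Psi(q)+\epsilon .
\]
So $c_f=(q\|f\|-\Psi(q))/2$ has the required property.
\end{proof}

\subsection{The case $Q=2$}

For $Q=2$ we have $\omega_1=0$. Taken with equality, the conditions on $B$ and
$m_-$ in Theorem~\ref{th:Q} are then exactly the RS equations \cite{AGS},
\[
m=M(y),\qquad y=F_\alpha(y),\qquad\text{where}\quad M(y)=2\Phi(y)-1,\quad
F_\alpha(y)=\frac{M(y)}{\sqrt\alpha+2\varphi(y)} .
\]
The function $F_\alpha$ is strictly increasing for $y>0$. Put
$H(y)=M(y)-2y\varphi(y)$. Then $F_\alpha(y)\ge y$ is equivalent to
$H(y)/y\ge\sqrt\alpha$.

We have $H'=2y^2\varphi$ and $(yH'-H)'=2y^2(2-y^2)\varphi$. Hence $H(y)/y$
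rises from $0$ to a single maximum $\sqrt{\alpha_c}$ at some $y_c$, and then
falls back to $0$. The sign of $yH'-H$ at the two endpoints shows that
$2.135<y_c<2.14$. It follows that
\[
\alpha_c=0.1379\ldots,\qquad M(y_c)>0.967,\qquad
\sqrt{\alpha_c}\,y_c=H(y_c)<0.8 .
\]
For $\alpha\le\alpha_c$ the set $\{y>0:F_\alpha(y)\ge y\}$ is an interval
$[y_-,y_+]$ containing $y_c$. The RS overlap is $m_{\rm RS}=M(y_+)$. Since
$H(y)<y^3$, we have $y_->\alpha^{1/4}>\sqrt\alpha$. Since $H<1$, we have
$\sqrt\alpha\,y_+<1$.

\begin{theorem}\label{th:2}
Let $Q=2$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_c$ and $m_0\ge\sqrt\alpha\,y_-$, then for all
$t\ge1$
\[
\min\{m(1),m_{\rm RS}\}\le m(t)\le M(1/\sqrt\alpha).
\]
\item[(b)] If $\alpha\le\alpha_c$ and $m_0>\sqrt\alpha\,y_+$, in particular if
$m_0=1$, then $\inf_{t\ge1}m(t)>m_{\rm RS}$.
\item[(c)] There is $\alpha_*>\alpha_c$ such that, for all
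$\alpha\le\alpha_*$ and $m_0\ge0.8$, we have $m(t)\ge M(y_c)>0.967$ for all
$t\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau_s=\xi\sigma(s)$. The process $\xi\zeta(s)$ is Gaussian and
independent of $\tau_0$, and
\begin{equation}\label{eq:gauge}
\tau_{s+1}=\sign\Big(m(s)+\xi\zeta(s)+\alpha\sum_{u<s}R(s,u)\tau_u\Big).
\end{equation}

{\it Step 1.} For any $\alpha>0$ and $y>\sqrt\alpha$ we claim that
\begin{equation}\label{eq:step}
m(s)\ge y\Gamma(s)\ \text{ for all }s\le t\quad\Longrightarrow\quad
m(t+1)\ge M(y).
\end{equation}
For fixed noise, $\tau_u$ is non-decreasing in $\tau_0$. Therefore
$\E\tau_0\tau_u\ge m_0m(u)\ge0$ for $u\le t$. Testing (\ref{eq:iso}) against
$\sigma(0)$ then gives $\Gamma(s)\ge\sqrt\alpha R(s,0)$. So the coefficients
$K_{su}=\alpha R(s,u)/\Gamma(s)$ satisfy $K_{s0}\le\sqrt\alpha$. Also
$m_0\ge y\Gamma(0)=y\sqrt\alpha\ge\tanh(y\sqrt\alpha)$. Lemma~\ref{le:iso}
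with $Z_s=\xi\zeta(s)/\Gamma(s)$ and $c=\sqrt\alpha$ proves (\ref{eq:step}).

Next let $t\ge1$ and $m(t)=M(x)$ with $x>0$. Then
$\Prob(\sigma(t)\ne\xi)=\Phi(-x)$. As in the proof of Theorem~\ref{th:Q},
(\ref{eq:lev}) gives $\|\Pi\sigma(t)\|\le2\varphi(x)$, and so
\begin{equation}\label{eq:snr}
m(t)/\Gamma(t)\ge F_\alpha(x).
\end{equation}

{\it Step 2: proof of (a).} Let $y\in[y_-,y_+]$ with $y\le m_0/\sqrt\alpha$.
By (\ref{eq:step}), (\ref{eq:snr}) and $F_\alpha(y)\ge y$, induction gives
$m(t)\ge y\Gamma(t)$ for all $t\ge0$ and $m(t)\ge M(y)$ for all $t\ge1$. Since
$m(1)=M(m_0/\sqrt\alpha)$, the choice $y=\min(m_0/\sqrt\alpha,y_+)$ gives the
lower bound.

For the upper bound, note that $M(y)\ge y\sqrt\alpha>\alpha$, so that
$m(s)\ge\alpha$ for all $s$. Put $\rho=\sum_sR(t,s)$. Testing (\ref{eq:iso})
against $\xi$ gives $\Gamma(t)\ge\sqrt\alpha\,(m(t)+\alpha\rho)$. By
(\ref{eq:gauge}), $\tau_{t+1}=-1$ whenever $\xi\zeta(t)<-m(t)-\alpha\rho$.
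This event has probability at least $\Phi(-1/\sqrt\alpha)$.

{\it Step 3: strictness.} For $\alpha_0,y_0>0$ we claim that there is
$\delta>0$ such that, for every $t\ge1$ and every initial distribution,
\begin{equation}\label{eq:strict}
|\alpha-\alpha_0|\le\delta,\quad m(t)\ge M(y_0)\quad\Longrightarrow\quad
m(t)/\Gamma(t)\ge F_{\alpha_0}(y_0)+\delta .
\end{equation}
Write $m(t)=M(x)$ and $Z=Z(t)$. Put $f=\sign(\xi x+Z)$ and
$u=\Prob(\sigma(t)\ne f)$. Since $\E|\xi x+Z|=xM(x)+2\varphi(x)$ and
$\Prob(|\xi x+Z|\le r)\le r$, we have
\begin{align*}
2\varphi(x)-\E Z\sigma(t)&=\E(\xi x+Z)(f-\sigma(t))\\
&=2\,\E|\xi x+Z|1_{\{\sigma(t)\ne f\}}\ge2\int_0^u(u-r)\,dr=u^2 .
\end{align*}
Consequently
\begin{equation}\label{eq:def}
\Gamma(t)^2=\alpha+2\sqrt\alpha\,\E Z\sigma(t)+\|\Pi\sigma(t)\|^2
\le(\sqrt\alpha+2\varphi(x))^2-2\sqrt\alpha\,u^2 .
\end{equation}
Suppose that (\ref{eq:strict}) fails along a sequence $\delta\to0$. Along this
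sequence $\alpha\to\alpha_0$, then $x\to y_0$ by (\ref{eq:snr}), and then
$u\to0$ by (\ref{eq:def}). Hence $\|\sigma(t)-\sign(\xi y_0+Z(t))\|\to0$,
which contradicts Proposition~\ref{pr:no}.

{\it Step 4: proof of (b) and (c).} For (b) take $\alpha_0=\alpha$ and
$y_0=y_+$, and choose $y\in(y_+,y_++\delta]$ with $y\le m_0/\sqrt\alpha$. By
(\ref{eq:step}) and (\ref{eq:strict}), the inequality $m(t)\ge y\Gamma(t)$
propagates for all $t$. So $m(t)\ge M(y)>m_{\rm RS}$ for $t\ge1$.

For (c) and $\alpha\le\alpha_c$, use Step 2 with $y=y_c$. For larger $\alpha$
take $\alpha_0=\alpha_c$ and $y_0=y=y_c$. Choose
$\alpha_*\in(\alpha_c,\alpha_c+\delta]$ with $\sqrt{\alpha_*}\,y_c\le0.8$. The
same induction then applies to every $\alpha\in[\alpha_c,\alpha_*]$.
\end{proof}

\subsection{Large $Q$}

Let now the states be equidistant, with spacing $\Delta=2/(Q-1)$, let the
patterns be uniform on ${\cal S}$, and let $b=1/2$. Then $g_b$ rounds to the
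nearest state, and $A\to1/3$ as $Q\to\infty$. We fix $\kappa>0$ and take
$\alpha=\kappa^2\Delta^2/A$. Let $\rnd x$ be the integer nearest to $x$, let
$Z$ be standard normal, and put
\[
\beta(\ell)=\E Z\rnd{\ell Z}
=\sum_{j\in\mathbb Z}\varphi\Big(\frac{j+1/2}\ell\Big),\qquad
\ell_0=\kappa,\quad\ell_{t+1}=\kappa+\beta(\ell_t).
\]
The equation $\ell=\kappa+\beta(\ell)$ is the large-$Q$ form of the RS
equations, with noise amplitude $\ell\Delta$. Poisson summation gives
\begin{equation}\label{eq:poi}
0<\ell-\beta(\ell)=2\ell\sum_{j\ge1}(-1)^{j-1}e^{-2\pi^2j^2\ell^2}
\le2\ell e^{-2\pi^2\ell^2}.
\end{equation}
Let $\kappa_c\simeq0.1652$ be the maximum of this function.

We have $\beta'(\ell)=\sum_{j\ge0}2x_j^3\varphi(x_j)/(j+1/2)>0$, where
$x_j=(j+1/2)/\ell$. Each term increases with $\ell$ for $\ell\le1/\sqrt{12}$,
so $\ell-\beta(\ell)$ is strictly concave there. For larger $\ell$ the bound
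in (\ref{eq:poi}) is below $0.112<\kappa_c$. Hence $\ell-\beta(\ell)$ is
strictly increasing up to its maximum. For $\kappa<\kappa_c$ the sequence
$\ell_t$ increases to the smallest fixed point $\ell_*(\kappa)$, which is
continuous in $\kappa$. For $\kappa>\kappa_c$ it tends to infinity.

\begin{theorem}\label{th:large}
In this setting let $\sigma_i(0)=\xi_i$ for all $i$, and put
\[
{\cal E}_t=\big|\,d_N(t+1)/\Delta^2-\E\rnd{\ell_tZ}^2\,\big| .
\]
If $\kappa<\kappa_c$, then for every $\epsilon>0$
\[
\lim_{Q\to\infty}\limsup_{N\to\infty}
\Prob\Big(\sup_{t\ge0}{\cal E}_t>\epsilon\Big)=0 .
\]
If $\kappa>\kappa_c$, the same holds with the supremum over any fixed range
$t\le T$.
\end{theorem}

Thus $\sup_td_N(t)/\Delta^2$ stays bounded for $\kappa<\kappa_c$ and diverges
for $\kappa>\kappa_c$. The threshold lies at
$\alpha=(12\kappa_c^2+o(1))/Q^2\simeq0.327/Q^2$. The proof reduces the
dynamics to a deterministic map on the overlaps, in the spirit of the
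small-loading analysis of \cite{BG}.

\begin{proof}
Below, $o(1)$ denotes an error that tends to zero in probability when
$N\to\infty$ and then $Q\to\infty$, uniformly in $t$ and in all vectors from a
fixed ball.

{\it Step 1: overlaps.} Let $X$ be the $N\times p$ matrix
$(\xi_i^\mu/\sqrt A)$, with rows $X_i$, and let ${\bf e}_1$ be the first
coordinate vector of $\mathbb R^p$. Write $\sigma_i(t)=\xi_i+\Delta w_i(t)$
and
\[
v(t)=\frac1\Delta\Big(\frac{X^T\sigma(t)}N-\sqrt A\,{\bf e}_1\Big)
=v(0)+\frac{X^Tw(t)}N .
\]
As $N\to\infty$ we have $|v(0)|\to\kappa$ and $\max_\mu|v_\mu(0)|\to0$. The
removed diagonal of $J$ is $O(\Delta^2)$, so
$h_i(t)=\xi_i+\Delta X_i\cdot v(t)+O(\Delta^2)$. Hence $w_i(t+1)$ equals
$\rnd{X_i\cdot v(t)+O(\Delta)}$, truncated so that $\sigma_i(t+1)\in{\cal S}$.

{\it Step 2: a deterministic map.} Let $U$ have $p$ independent entries,
uniform on $[-\sqrt3,\sqrt3]$. For fixed Lipschitz functions $f_1,f_2$,
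\begin{equation}\label{eq:ulln}
\frac1N\sum_if_1(X_i\cdot u)f_2(X_i\cdot v)
=\E f_1(U\cdot u)f_2(U\cdot v)+o(1).
\end{equation}
Indeed, for fixed $u,v$ the summands are independent and uniformly
sub-exponential. A deviation $\eta$ from the mean therefore has probability at
most $2e^{-c\eta^2N}$. An $\eta$-net of the pairs $(u,v)$ has $(C/\eta)^{2p}$
points, and $p/N\to\alpha=O(Q^{-2})$. So a union bound applies for large $Q$,
and $\|X\|_{\rm op}\le C\sqrt N$ extends the estimate from the net to the
ball. Finally, the entries of $X_i$ and $U$ can be coupled independently to
within $O(1/Q)$.

The variable $U\cdot v$ is symmetric and unimodal. It therefore lies within
$\eta\le1/4$ of $\mathbb Z+1/2$ with probability at most $8\eta$. Let $r$ be
a non-decreasing Lipschitz function equal to $\rnd\cdot$ outside this
neighbourhood. By (\ref{eq:ulln}) applied to a bump function, $r(X_i\cdot v(t))$
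differs from the untruncated value of $w_i(t+1)$ on a fraction $O(\eta)+o(1)$
of the sites, and by a bounded amount.

Truncation requires that $|X_i\cdot v(t)|>L$, or that $\xi_i$ is within $L+2$
levels of $\pm1$. Sites of the first kind contribute little in mean square
when $L$ is large, by (\ref{eq:ulln}) applied to $(|x|-L/2)^+$. Sites of the
second kind form a fraction $O(L/Q)$. Hence
$\|w(t+1)-r(Xv(t))\|\le C\sqrt\eta+o(1)$. We apply (\ref{eq:ulln}) once more
and let $\eta\to0$. As long as $v(t)$ stays in a fixed ball, we obtain
\begin{equation}\label{eq:map}
\begin{split}
v(t+1)&=v(0)+\E\,U\rnd{U\cdot v(t)}+o(1),\\
d_N(t+1)/\Delta^2&=\E\rnd{U\cdot v(t)}^2+o(1),
\end{split}
\end{equation}
where the expectations are over $U$ only.

{\it Step 3: linearization.} Put $n=v(0)/|v(0)|$. Let $v=\ell n+e$ with
$e\perp n$, $|e|\le1$ and $\ell$ in a compact subset of $(0,\infty)$. Let also
$e'\perp n$ with $|e'|\le1$. Because $\max_\mu|n_\mu|\to0$, every limit point
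in law of $(U\cdot n,U\cdot e,U\cdot e')$ has the form $(Z,Y,Y')$ with $Z$
standard normal and independent of $(Y,Y')$. To see this, write the
characteristic function as a product over $\mu$. In the boundedly many factors
with $|e_\mu|+|e'_\mu|>\delta$, the entry $n_\mu$ can be dropped. Expand the
logarithms of the other factors to second order. The cross terms vanish by
orthogonality and the remainders are $O(\delta^2)$. Then let $\delta\to0$.

All these variables are uniformly sub-Gaussian, and $\ell Z+Y$ has no atoms,
so the expectations in (\ref{eq:map}) pass to the limit. The functions
$\E\rnd{\ell Z+x}$, $\E Z\rnd{\ell Z+x}$ and $\E\rnd{\ell Z+x}^2$ of $x$ have
bounded second derivatives. The first is odd, with slope $\beta(\ell)/\ell$ at
zero, and the other two are even. We expand them at $x=0$, use
$\E(U\cdot e)^4\le3|e|^4$, and test against $n$ and $e'$. This gives
\begin{align*}
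\E\,U\rnd{U\cdot v}&=\beta(\ell)\,n+\frac{\beta(\ell)}\ell\,e+O(|e|^2)+o(1),\\
\E\rnd{U\cdot v}^2&=\E\rnd{\ell Z}^2+O(|e|^2)+o(1).
\end{align*}

{\it Step 4: iteration.} Write $v(t)=\ell(t)n+e(t)$ with $e(t)\perp n$, so
that $e(0)=0$. Take the interval $I=[\kappa/2,\ell_*+1]$ if $\kappa<\kappa_c$,
and $I=[\kappa/2,\ell_T+1]$ if $\kappa>\kappa_c$. By (\ref{eq:poi}),
$\beta(\ell)/\ell$ is bounded away from $1$ on $I$. Fix a small $\eta>0$. For
large $Q$ and $N$, with probability close to one, the following holds for all
$t$ at once: if $\ell(t)\in I$ and $|e(t)|\le\eta$, then
\[
|e(t+1)|\le\eta,\qquad|\ell(t+1)-\kappa-\beta(\ell(t))|\le\eta .
\]
Since $\beta$ is increasing, $\ell(t)$ lies between the sequences $\ell_t$
defined with $\kappa-\eta$ and with $\kappa+\eta$, for as long as these remain
in $I$. As $\eta\to0$ both tend to $\ell_t$ for each fixed $t$. If
$\kappa<\kappa_c$, they increase to $\ell_*(\kappa\pm\eta)$. They then remain
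in $I$ forever, and their convergence to $\ell_t$ is uniform in $t$. The
theorem now follows from the second line of (\ref{eq:map}) and Step 3.
\end{proof}

\section{Numerical examples}\label{sec:num}

For $Q=2$ and $m_0=1$, Theorem~\ref{th:2} encloses the whole trajectory. At
$\alpha=0.1$ it gives $0.9979<m(t)<0.9985$ for all $t\ge1$. At
$\alpha=\alpha_c$ it gives $0.967<m(t)<0.993$.

For $Q=3$ with states $0,\pm1$ and uniform patterns we may take $m_+=1$. Three
margins occur:
\[
\eta_0=\frac{b-\lambda/2}\Gamma,\qquad\eta_1=\frac{m_--b}\Gamma,\qquad
\eta_2=\frac{m_-+b-\lambda/2}\Gamma .
\]
When they are positive, (\ref{eq:c1}) and (\ref{eq:c2}) read
\begin{gather*}
\tfrac23\big(\varphi(\eta_0)+\varphi(\eta_1)+\varphi(\eta_2)\big)\le B,\qquad
\tfrac23\big(1+\Phi(-\eta_0)+\Phi(-\eta_2)\big)\le\bar a,\\
1-\Phi(-\eta_1)-\Phi(-\eta_2)\ge m_- .
\end{gather*}
The table lists solutions, with lower bounds for the margins. Each row can be
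checked with a table of the normal distribution.
\begin{center}
\begin{tabular}{cc|ccc|ccc}
$\alpha$&$b$&$m_-$&$\bar a$&$B$&$\eta_0$&$\eta_1$&$\eta_2$\\\hline
0.005&0.3&0.999&0.667&0.002&5.0&11&21\\
0.03&0.5&0.999&0.667&0.002&3.48&3.47&10\\
0.009&0.7&0.999&0.667&0.002&8.8&3.76&21\\
0.015&0.1&0.958&1&0.33&0.16&1.89&2.28\\
0.045&0.5&0.994&0.671&0.022&2.53&2.52&7.6
\end{tabular}
\end{center}
In each case the dynamics started at the pattern has $m(t)\ge m_-$ at all
times, and the same holds at smaller $\alpha$. The first four rows are the
four points of the phase diagram for which \cite{BJS} computes and simulates
three time steps. The last row is close to the RS capacity at $b=1/2$, which
is numerically about $0.047$.

\section{Concluding remarks}\label{sec:con}

The positivity of the memory kernel and Gaussian isoperimetry give bounds on
the parallel dynamics that hold at every time step and need no stationarity
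assumption. For $Q=2$ they show that the RS equations strictly underestimate
both the overlap reached from a pattern and the loading up to which the
dynamics retrieves. For uniform patterns and $b=1/2$, the RS threshold becomes
exact as $Q\to\infty$.

Several questions remain open. We have not shown that $m(t)$ converges. The
excess $\alpha_*-\alpha_c$ comes from a compactness argument, and we do not
claim that $\alpha_*$ exceeds the static value $0.1382$ of \cite{AF}. For
fixed $Q\ge3$ the criterion of Theorem~\ref{th:Q} is only sufficient, and we
have not shown that it can be extended to the whole RS retrieval region.
Finally, Theorems~\ref{th:Q} and~\ref{th:2} take the limit $N\to\infty$ first.
They do not exclude an escape of the finite network at times that diverge with
$N$.

\end{document}
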